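# A Short Proof for Approximating Optimal Tolls with Support Constraints on Parallel Edges

Claude

*Autonomous unpublished manuscript*

**Abstract**

When only some roads of a network can be priced, finding tolls that minimize the total travel time at equilibrium is a non-convex problem. For networks of parallel edges with convex latencies satisfying Lipschitz conditions, Harks, Kleinert, Klimm and Möhring gave a pseudo-polynomial algorithm with additive error $\varepsilon$. We prove their theorem with two elementary lemmas and a knapsack recursion. The proof needs only that the latencies are strictly increasing and Lipschitz continuous, and the algorithm never computes an equilibrium. Combined with standard convex minimization, the first lemma also gives a short proof of their polynomial-time result for convex, bi-Lipschitz latencies with the inverse concavity property.

## 1 Introduction

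Drivers who choose their routes selfishly ignore the delay they cause to others. In the model of Wardrop [12], the resulting equilibrium can therefore have a much larger total travel time than a coordinated routing. Congestion pricing is the classical remedy. If every edge can be priced, marginal cost tolls induce an optimal flow [1, 11].

A road authority can usually collect tolls only on particular bridges, highways or lanes. This leads to the *toll problem with support constraints*, which asks for the best tolls on a prescribed set of edges. The problem is non-convex already for parallel edges. In this article, we show that the approximation theorem known for this case has a very short proof.

### 1.1 Related Work

Hoefer et al. [7] proved that the problem is NP-hard for two commodities and affine latencies, and they solved it in polynomial time for parallel edges with affine latencies. Bonifaci et al. [3] extended the latter result to arbitrary upper bounds on the tolls. Jelinek et al. [9] considered heterogeneous users.

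The closest work is that of Harks et al. [6], who treat parallel edges with convex and differentiable latencies. They assume that the latencies, their derivatives and their inverses have Lipschitz constant $\kappa$, and that the latencies are at most $K$. For $m$ edges and demand $d$, they obtain additive error $\varepsilon$ in time $\mathsf{poly}(m,K,\kappa,d,1/\varepsilon)$ [6, Theorem 3.12]. Their proof expresses the optimal cost as a function of the demand on the non-tollable edges and bounds the Lipschitz constant of this function. It evaluates the function by two nested binary search procedures, one for an equilibrium and one for a system of KKT conditions, and then matches their errors. Under an additional concavity condition, they reach polynomial running time [6, Theorem 4.7].

Several of our ingredients are known. Tolls that raise latencies to a common level appear in [6, 7], and for atomic games in Fotakis and Spirakis [4]. Guessing the equilibrium latency and solving a knapsack-type problem is the approach of Kumar and Marathe [10] to Stackelberg scheduling. Rounding to a grid followed by dynamic programming is a standard device; see Jalota and Tsao [8] for a recent use in transportation. Bhaskar et al. [2, Lemma 3.5] bound the distance between an approximate and an exact equilibrium, using a continuity assumption on the inverse latencies. We replace estimates of that kind by a one-sided comparison of toll revenues.

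### 1.2 Results and Paper Outline

All results concern a single commodity on parallel edges. Section 2 introduces the model.

Section 3 contains the complete proof of the main theorem. For strictly increasing latencies with Lipschitz constant $\kappa$, we compute tolls with additive error $\varepsilon$ in $O(m^2n^3)$ steps, where $n=\lceil 3\kappa d^2/\varepsilon\rceil$. This implies [6, Theorem 3.12]. Convexity, differentiability, the bound $K$, and the Lipschitz conditions on derivatives and inverses are not needed. The key observation is that a flow which *almost* satisfies the conditions for being inducible yields tolls whose *exact* equilibrium costs hardly more. We may therefore search among flows on a grid, and all numerical subroutines disappear.

Section 4 is a supplement on which the main theorem does not depend. For convex, bi-Lipschitz latencies with the inverse concavity property, it derives [6, Theorem 4.7] from the same observation and the ellipsoid method.

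## 2 Preliminaries

An instance consists of a set $E$ of $m$ parallel edges, a demand $d>0$, continuous and strictly increasing latency functions $\ell_e:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$, and a set $T\subsetneq E$ of tollable edges. We write $N=E\setminus T$. A *flow* is a vector $x\in\mathbb R^E_{\ge0}$ with $\sum_e x_e=d$, and its *cost* is $C(x)=\sum_e x_e\ell_e(x_e)$. A toll vector $\tau\in\mathbb R_{\ge0}^E$ is *feasible* if it vanishes on $N$.

Every toll vector $\tau$ induces a unique Wardrop equilibrium $f^\tau$ [1]. This is the flow for which there is a number $L$, its *level*, with

$$\ell_e(f^\tau_e)+\tau_e\ \ge\ L\quad\text{for all } e\in E,\qquad\text{with equality if } f^\tau_e>0. \tag{1}$$

We call a feasible $\tau$ *$\varepsilon$-optimal* if $C(f^\tau)\le C(f^\nu)+\varepsilon$ for every feasible $\nu$.

An arithmetic operation, a comparison, or an evaluation of a latency function counts as one step. Remark 3.5 shows that approximate evaluations suffice under the assumptions of [6].

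## 3 A Pseudo-Polynomial Algorithm for Lipschitz Latencies

The only further assumption in this section is the following.

**Assumption 3.1.** *Every $\ell_e$ is Lipschitz continuous on $[0,d]$ with constant $\kappa$.*

### 3.1 Tolls from Almost Inducible Flows

For $\lambda\in\mathbb R$ and $\eta\ge0$, we call a flow $x$ *$(\lambda,\eta)$-admissible* if

$$\ell_e(x_e)\ge\lambda\ \text{ for all } e\in N,\qquad\quad \ell_e(x_e)\le\lambda+\eta\ \text{ for all } e\in E\text{ with }x_e>0. \tag{2}$$

By (1), an equilibrium with feasible tolls and level $L$ is $(L,0)$-admissible. The first lemma is a robust converse. It does not use Assumption 3.1.

**Lemma 3.2.** *Let $x$ be $(\lambda,\eta)$-admissible, and let $\tau_e=\max\{0,\lambda-\ell_e(x_e)\}$ for all $e\in E$. Then $\tau$ is feasible and $C(f^\tau)\le C(x)+\eta d$.*

*Proof.* Feasibility is the first condition in (2). Let $f=f^\tau$ have level $L$, and write $c_e(z)=\ell_e(z)+\tau_e$, so that $c_e(x_e)=\max\{\lambda,\ell_e(x_e)\}$. Since $f$ and $x$ both sum to $d$, there is an edge $a$ with $f_a>0$ and $f_a\ge x_a$, and an edge $b$ with $x_b>0$ and $x_b\ge f_b$. Hence

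$$\lambda\le c_a(x_a)\le c_a(f_a)=L\le c_b(f_b)\le c_b(x_b)\le\lambda+\eta .$$

If $\tau_e>0$, then $c_e(x_e)=\lambda\le L\le c_e(f_e)$, and so $x_e\le f_e$ by strict monotonicity. Thus $f$ pays at least as much toll as $x$. Using (1) and $\lambda-\tau_e\le\ell_e(x_e)$, we get

$$C(f)=Ld-\sum_e\tau_ef_e\ \le\ (\lambda+\eta)d-\sum_e\tau_ex_e\ =\ \eta d+\sum_e(\lambda-\tau_e)x_e\ \le\ \eta d+C(x).\qquad\square$$

The lemma does not assert that $f^\tau$ is close to $x$, which can fail for nearly constant latencies. This is why no assumption on the inverse latencies is needed.

### 3.2 Discretizing the Flow

Fix a positive integer $n$ and let $h=d/n$. A *grid flow* is a flow whose entries are multiples of $h$. As candidates for $\lambda$, we use

$$\Lambda=\{\ell_e(jh): e\in N,\ j=0,\dots,n\}.$$

**Lemma 3.3.** *For every feasible $\nu$, there are $\lambda\in\Lambda$ and a $(\lambda,2\kappa h)$-admissible grid flow $y$ with $C(y)\le C(f^\nu)+\kappa hd$.*

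*Proof.* Let $g=f^\nu$ have level $L$. Write $g_e=h(k_e+r_e)$ with $k_e\in\mathbb Z$ and $0\le r_e<1$. Then $q=\sum_e r_e=n-\sum_ek_e$ is an integer. Among the edges with $r_e>0$, round $g_e$ up on the $q$ edges of smallest latency $\ell_e(g_e)$, and round it down on the others.

The result is a grid flow $y$ that uses only edges used by $g$ and satisfies $|\ell_e(y_e)-\ell_e(g_e)|\le\kappa h$ for all $e$. The remainders were moved to the cheapest of these edges, so $\sum_e y_e\ell_e(g_e)\le\sum_e g_e\ell_e(g_e)$. Therefore

$$C(y)\le\sum_e y_e\bigl(\ell_e(g_e)+\kappa h\bigr)\le C(g)+\kappa hd .$$

Let $\lambda=\min_{e\in N}\ell_e(y_e)\in\Lambda$. Since $\ell_e(g_e)\ge L$ on $N$, we have $\lambda\ge L-\kappa h$. If $y_e>0$, then $g_e>0$, and so $\ell_e(y_e)\le\ell_e(g_e)+\kappa h\le L+\kappa h\le\lambda+2\kappa h$. $\square$

For fixed $\lambda$, the conditions (2) restrict each edge separately. A cheapest admissible grid flow can thus be found by the usual knapsack recursion.

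> **Algorithm 1:** Tolls from a cheapest admissible grid flow
>
> **Input:** instance with $E=\{1,\dots,m\}$, Lipschitz constant $\kappa$, accuracy $\varepsilon$.
> **Output:** feasible toll vector $\tau$.
>
> 1. Set $n=\lceil3\kappa d^2/\varepsilon\rceil$, $h=d/n$ and $\eta=2\kappa h$.
> 2. For each $\lambda\in\Lambda$, let $w_e(j)=jh\,\ell_e(jh)$ if the value $x_e=jh$ satisfies the conditions (2) for edge $e$, and $w_e(j)=\infty$ otherwise. Starting from $D_1=w_1$, compute
> $$D_e(k)=\min_{0\le j\le k}\{D_{e-1}(k-j)+w_e(j)\}\qquad(e=2,\dots,m;\ k=0,\dots,n).$$
> 3. Choose $\lambda$ with the smallest value $D_m(n)$, and recover a grid flow $x$ attaining it.
> 4. Return $\tau_e=\max\{0,\lambda-\ell_e(x_e)\}$ for $e\in E$.

We can now prove the main result.

**Theorem 3.4.** *Consider parallel edges with strictly increasing latencies satisfying Assumption 3.1. For every $\varepsilon>0$, Algorithm 1 computes an $\varepsilon$-optimal toll vector in $O(m^2n^3)$ steps, where $n=\lceil3\kappa d^2/\varepsilon\rceil$. In particular, it runs in time $\mathsf{poly}(m,\kappa,d,1/\varepsilon)$.*

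*Proof.* By induction, $D_e(k)$ is the least cost of placing $kh$ units of flow on the first $e$ edges in multiples of $h$, subject to (2) on these edges. So $x$ is a cheapest grid flow that is $(\lambda,2\kappa h)$-admissible for some $\lambda\in\Lambda$. Such flows exist by Lemma 3.3. For every feasible $\nu$, Lemmas 3.2 and 3.3 give

$$C(f^\tau)\le C(x)+2\kappa hd\le C(f^\nu)+3\kappa hd\le C(f^\nu)+\varepsilon .$$

There are at most $m(n+1)$ values of $\lambda$, and each takes $O(mn^2)$ steps. $\square$

**Remark 3.5.** Suppose that the values $\ell_e(jh)$ are known only up to an error $\rho$. Suppose also, as in [6], that on $[0,d]$ the latencies are at most $K$ and have slope at least $1/\kappa$. Run the algorithm on the approximate values, clipped to $[0,K]$, with $\eta=2\kappa h+2\rho$.

The flow $y$ of Lemma 3.3 is still a candidate, so $C(x)\le C(y)+2\rho d$. The proof of Lemma 3.2 now gives $\lambda-\rho\le L\le\lambda+\eta+\rho$, and $x_e\le f_e+2\kappa\rho$ whenever $\tau_e>0$. It follows that $C(f^\tau)\le C(x)+(\eta+2\rho)d+2mK\kappa\rho$. The total error thus grows by at most $(6d+2mK\kappa)\rho$, and logarithmically many bits of precision suffice.

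## 4 A Polynomial Algorithm under Inverse Concavity

We now apply Lemma 3.2 to the second algorithmic theorem of [6]. The breakpoints and the convexity between them are ideas from that paper. What changes is that Lemma 3.2 lets us replace the latency constraints by a penalty term. In this section, $d$ and $\varepsilon$ are rational, and logarithms in running times stand for encoding lengths.

**Assumption 4.1.** *There are $\kappa,K\in\mathbb N$ such that every $\ell_e$ is convex, has slopes in $[1/\kappa,\kappa]$ on $[0,d]$, and satisfies $\ell_e(d)\le K$.*

### 4.1 Piecewise Convexity of a Penalized Cost

Set $\ell_e^{-1}(\lambda)=0$ for $\lambda<\ell_e(0)$. Then $\ell_e^{-1}$ is $\kappa$-Lipschitz, and it is concave on $[\ell_e(0),\infty)$. Let $\sigma(\lambda)=\sum_{e\in N}\ell_e^{-1}(\lambda)$, and let $a\in N$ minimize $\ell_a(0)$. On $[\ell_a(0),\ell_a(d)]$, the function $\sigma$ grows from $0$ to at least $d$ with slope at least $1/\kappa$. It therefore has a $\kappa$-Lipschitz inverse $\ell_0:[0,d]\to[\ell_a(0),K]$.

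The value $\ell_0(s)$ is the equilibrium latency on $N$ when $N$ carries demand $s$. By (1), replacing $N$ by a single non-tollable edge $0$ with latency $\ell_0$ leaves $C(f^\tau)$ unchanged for every feasible $\tau$. From now on, flows are flows on $\{0\}\cup T$.

**Definition 4.2** ([6]). *For $e\in T$, let $u_e(s)=\ell_e^{-1}(\ell_0(s))$. The instance has the* inverse concavity property *if every $u_e$ is concave on the interval where $\ell_0(s)\ge\ell_e(0)$.*

We define a penalty and a penalized cost by

$$p(x)=\max\bigl(\{0\}\cup\{x_e-u_e(x_0):e\in T\}\bigr),\qquad F(x)=C(x)+\kappa d\,p(x).$$

Each $u_e$ is $\kappa^2$-Lipschitz. Hence $F$ is Lipschitz in the $1$-norm with constant $B=K+\kappa d+\kappa^3d$, and $0\le F\le Bd$.

Number the original edges so that $\ell_1(0)\le\dots\le\ell_m(0)$. The *breakpoints* are $s_i=\min\{d,\sigma(\ell_i(0))\}$ for $i\le m$, and $s_{m+1}=d$. For an interval $J$, let $P_i(J)$ be the polytope of flows with $x_0\in J$ and $x_e=0$ for all tollable edges $e>i$.

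**Lemma 4.3.** *Under Assumption 4.1 and the inverse concavity property, $F$ is convex on $P_i(J)$ whenever $J\subseteq[s_i,s_{i+1}]$ or $J$ is a single point.*

*Proof.* The terms $x_e\ell_e(x_e)$ with $e\in T$ are convex, which settles the case of a single point. So let $s_i<s_{i+1}$. On $[s_i,s_{i+1}]$, we have $\ell_i(0)\le\ell_0(s)\le\ell_{i+1}(0)$, with no upper bound if $i=m$. In this range of latencies, $\sigma=\sum_{e\in N,\,e\le i}\ell_e^{-1}$ is concave. Thus $\ell_0$ is convex on $[s_i,s_{i+1}]$, and so is $s\,\ell_0(s)$. Finally, $p$ is convex, because $u_e$ is concave there for $e\le i$ and the edges $e>i$ do not contribute. $\square$

### 4.2 Minimizing the Penalized Cost

We use the ellipsoid method in the following standard form. It is the reduction from weak optimization to weak membership in Grötschel et al. [5, Section 4.3], applied to a truncated epigraph.

> *Let $P$ be a non-empty polytope given by rational inequalities. Let $F:P\to\mathbb R$ be convex, with $|F|$ and its Lipschitz constant bounded by $M$, and given by an oracle that evaluates it to any requested accuracy. Then a point $x\in P$ with $F(x)\le\min_PF+\delta$ can be computed in oracle time polynomial in the encoding lengths of $P$, $M$ and $\delta$.*

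**Theorem 4.4.** *For parallel edges satisfying Assumption 4.1 and the inverse concavity property, an $\varepsilon$-optimal toll vector can be computed in time $\mathsf{poly}(m,\log K,\log\kappa,\log d,\log1/\varepsilon)$.*

*Proof.* Let $\delta=\varepsilon/(2B+d+1)$. Bisection evaluates $\ell_e^{-1}$, $\sigma$ and $\ell_0$, and hence $F$, in time polynomial in the input size and the number of requested digits. Compute rationals $\alpha_i\in[s_i,\min\{d,s_i+\delta\}]$, and let

$$J_i=[\alpha_i,\max\{\alpha_i,\alpha_{i+1}-\delta\}]\quad(i\le m).$$

Each $J_i$ is a single point or lies in $[s_i,s_{i+1}]$. Moreover, every point of $[s_i,s_{i+1}]$ is within $\delta$ of $J_i$.

Let $Q$ consist of the polytopes $P_i(J_i)$ together with the single flow that has $x_0=d$. By Lemma 4.3, we can minimize $F$ on each non-empty piece up to $\delta/2$. Comparing the results to accuracy $\delta/4$, we find $x\in Q$ with $F(x)\le\min_QF+\delta$. Compute $\lambda\in[\ell_0(x_0)-\delta,\ell_0(x_0)]$, and return the tolls $\tau$ of Lemma 3.2 for $x$ and $\lambda$.

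We first bound $C(f^\tau)$. Suppose that $x\in P_i(J_i)$ uses an edge $e\in T$. Then $e\le i$ and $s_i\le x_0<d$, so $\ell_e(0)\le\ell_0(x_0)$. It follows that $\ell_e(u_e(x_0))=\ell_0(x_0)$, and therefore $\ell_e(x_e)\le\ell_0(x_0)+\kappa p(x)$. Thus $x$ is $(\lambda,\kappa p(x)+\delta)$-admissible, and this also holds if $x_0=d$. Lemma 3.2 gives

$$C(f^\tau)\le F(x)+\delta d .$$

Now let $g=f^\nu$ for a feasible $\nu$. By (1), every edge $e$ used by $g$ satisfies $\ell_e(g_e)\le\ell_0(g_0)$, so $F(g)=C(g)$. If $g_0=d$, then $g\in Q$. Otherwise, let $i$ be the largest index with $\ell_i(0)\le\ell_0(g_0)$. Then $g\in P_i([s_i,s_{i+1}])$, and moving at most $\delta$ units between edge $0$ and the tollable edges used by $g$ yields a point of $P_i(J_i)$. In both cases, $\min_QF\le C(g)+2B\delta$. Altogether,

$$C(f^\tau)\le C(f^\nu)+(2B+d+1)\delta=C(f^\nu)+\varepsilon.\qquad\square$$

## 5 Conclusions

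On parallel edges with strictly increasing Lipschitz latencies, near-optimal tolls with prescribed support can be read off a cheapest admissible grid flow. The reason is that the tolls of Lemma 3.2 can only raise the flow on the edges that carry a positive toll, while the equilibrium level stays within $\eta$ of its target. This argument depends on the edges being parallel, and we make no claim for general networks.
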